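\documentclass[11pt]{article}
\usepackage{times,amsmath,amsthm,amssymb,enumerate}
\usepackage[margin=1in]{geometry}
\newtheorem{mydef}{Definition}
\newtheorem{mythm}{Theorem}
\newtheorem{myprob}{Problem}
\newtheorem{mylem}{Lemma}
\newtheorem{mypro}{Proposition}
\newtheorem{myass}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\Prob}{\operatorname{Prob}}
\newcommand{\Bin}{\operatorname{Bin}}
\newcommand{\sat}{\operatorname{sat}}
\newcommand{\dist}{\operatorname{dist}}

\begin{document}
\title{Safe Perception-Based Control over Infinite Horizons using Measurement Robust Barriers and Conformal Coverage above One Half}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study safe control from learned state estimates that are accurate to within $E$ with probability at least $1-\alpha$ given the past, and are otherwise arbitrary. With a measurement robust control barrier function of radius $\Delta>E$, Yang, Pappas, Mangharam, and Lindemann guarantee safety over $M$ sampling intervals with probability $(1-\alpha)^M$. We show that, for every $\alpha<1/2$, the same radius suffices for safety over an infinite horizon with any prescribed probability $1-\eta$, in every dimension. We assume bounded control-affine dynamics, a compact convex input set, a barrier condition that holds on the $4\Delta/3$-neighborhood of the safe set, and an initial state at least $\Delta/24$ inside this set. The sampling rate at time $t$ grows like $\log(t/\eta)$. The main ingredient is an explicit feedback that tolerates errors up to $4\Delta/3$ although the barrier is certified only for $\Delta$. We also prove that, in the worst case, the threshold $1/2$ cannot be raised and that, for small $\eta$ and long horizons, our number of measurements is optimal up to an absolute constant.
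\end{abstract}

\section{Introduction}

Autonomous systems often infer their state from images or LiDAR scans through a learned perception map. The resulting errors have no convenient model, and a sizable fraction of them may be large. Conformal prediction can nevertheless certify that the error is at most some $E$ with probability $1-\alpha$.

Yang, Pappas, Mangharam, and Lindemann \cite{yang} turned such a certificate into a safety guarantee. They use a measurement robust control barrier function (MR-CBF) \cite{dean} of radius $\Delta>E$ and sample with period $(\Delta-E)/\bar F$, where $\bar F$ bounds the speed of the system. Their main theorem gives safety on one sampling interval with probability $1-\alpha$, and their Proposition 2 extends this to $(1-\alpha)^M$ on $M$ intervals. A total risk $\eta$ therefore calls for $\alpha\approx\eta/M$. The barrier must then absorb an extreme quantile of the error. For unbounded errors this quantile diverges with the horizon, and a suitable barrier may cease to exist.

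In this paper, we show that any fixed quantile above the median is enough. It is natural to let recent estimates vote. However, in more than one dimension the states that agree with a majority need not fit in a ball of radius $\Delta$, so the barrier certificate does not directly supply an input that is safe for all of them. We resolve this by proving that an MR-CBF is more robust than its radius indicates.

Our results concern bounded control-affine systems with compact convex inputs, an MR-CBF on the $4\Delta/3$-neighborhood of the safe set, and coverage that holds conditionally on the past. The contributions are:
\begin{itemize}
\item We give an explicit feedback under which an MR-CBF of radius $\Delta$ tolerates all estimation errors smaller than $4\Delta/3$ (Lemma~\ref{lem:feedback}).
\item We prove a safety bound that contains $(1-\alpha)^M$ as a special case (Theorem~\ref{thm:main}). For $\alpha<1/2$ and $E\le\Delta$, a logarithmically growing sampling rate gives safety for all time with probability $1-\eta$ from states at least $\Delta/24$ inside the safe set, and with probability $(1-\alpha)(1-\eta)$ from every safe state (Proposition~\ref{prop:horizon}).
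\item We show that the threshold $1/2$ and the factor $1-\alpha$ are unavoidable in the worst case. For small $\eta$ and long horizons $T$, the worst-case number of measurements is
\[
\Theta\left(\frac{\bar FT}{\Delta}\cdot\frac{\log\big(\bar FT/(\Delta\eta)\big)}{-\log\big(4\alpha(1-\alpha)\big)}\right)
\]
with absolute constants (Theorem~\ref{thm:lower}). If one knows only that every ball of radius $\Delta$ has a safe input, the worst-case threshold falls to $1/(d+1)$, where $d\ge2$ is the smaller of the state and input dimensions (Proposition~\ref{prop:ball}).
\end{itemize}

\section{Related Work}

\textbf{Conformal prediction for perception-based control:} The closest work is \cite{yang}, from which we take the model, the calibration on a grid, and the use of the speed bound between samples. See \cite{survey} for a survey. Later work avoids a product over time by calibrating the largest error along a rollout, either region by region \cite{waite} or together with a barrier--value function \cite{jahanshahi}. The dependence of calibration data on the controller is treated in \cite{mirza}. Rollout scores allow arbitrary dependence over time, which we do not. On the other hand, they cover a fixed finite horizon and need on the order of $1/\eta$ rollouts. For independent unbounded errors, their radius diverges with the horizon. Our radius and calibration set depend on neither the horizon nor the runtime risk $\eta$.

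\textbf{Barrier functions with uncertain states:} MR-CBFs are due to \cite{dean}, and less conservative alternatives appear in \cite{nanayakkara,tan,rober}. As observed in \cite{nanayakkara}, the MR-CBF framework itself gives no guarantee once the error exceeds the design value. Lemma~\ref{lem:feedback} provides one for a particular feedback. Finite-horizon bounds for stochastic systems are derived in \cite{lin,zhao} from sub-Gaussian or Kalman filter descriptions of the uncertainty, whereas we assume no moments. Secure safety filters \cite{secure} enforce a barrier condition at all plausible states, and the feasibility of doing so is a central difficulty there as well.

\textbf{Voting among estimates:} Boosting confidence by a majority is a classical idea \cite{ny,minsker,hsu}. Majority votes of conformal sets are studied in \cite{gasparin}, and sliding windows that tolerate outliers in \cite{jaulin,rohou}. Centerpoints are used to boost confidence in, e.g., \cite{bressan}. We use voting as a tool and claim no novelty for it. Our lower bound reduces safety to reading many bits through noisy queries, where the logarithmic overhead is well known \cite{feige}.

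\section{Preliminaries and Problem Formulation}

Norms are Euclidean and logarithms are natural. The function $\beta:\R\to\R$ is strictly increasing with $\beta(0)=0$. For $\alpha\in(0,1)$ and a binomial variable $\Bin(K,\alpha)$, put
\[
\pi_K:=\Prob\big(\Bin(K,\alpha)\ge K/2\big),\qquad I(\alpha):=-\tfrac12\log\big(4\alpha(1-\alpha)\big).
\]
Then $\pi_1=\alpha$, and $\pi_K\le2^K(\alpha(1-\alpha))^{K/2}=e^{-KI(\alpha)}$ for $\alpha\le1/2$.

\subsection{System Model}

The plant and the sensor are
\begin{align}
\dot x&=f(x)+g(x)u=:F(x,u),\qquad x\in\R^n,\quad u\in\cU\subset\R^m,\label{eq:system}\\
y_i&=p(x(t_i),\delta_i),\qquad \hat x_i=\hat q(y_i).\label{eq:sensor}
\end{align}
Here $f$ and $g$ are locally Lipschitz, $\cU$ is compact and convex, and $\|F\|\le\bar F$ on $\R^n\times\cU$. The sampling times satisfy $0=t_0<t_1<\cdots$ and $t_i\to\infty$. The sensor map $p$ and the law of the noise $\delta_i$ are unknown, and $\hat q$ is a given perception map.

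\subsection{Safe Perception-Based Control Problem}

The safe set is $\cC:=\{x: h(x)\ge0\}\ne\R^n$, where $h$ is continuously differentiable. The initial state $x(0)\in\cC$ is unknown, and we write $d_0:=\dist(x(0),\partial\cC)$. Let $\mathcal F_i$ be the history before the $i$th measurement is drawn, including $x(t_i)$. We call that measurement an \emph{outlier} if the trajectory has stayed in $\cC$ on $[0,t_i]$ and $\|\hat x_i-x(t_i)\|>E$.

\begin{myass}\label{ass}
For every $i$, $\Prob(\text{measurement $i$ is an outlier}\mid\mathcal F_i)\le\alpha$.
\end{myass}

The errors may be biased, heavy tailed, and dependent on the history. The product bound in \cite{yang} also rests on coverage conditional on the past.

\begin{myprob}\label{prob}
Given $T\in(0,\infty]$ and $\eta\in(0,1)$, choose sampling times and inputs, using few measurements, so that $\Prob(x(t)\in\cC,\ \forall t\in[0,T))\ge1-\eta$ under Assumption~\ref{ass}.
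\end{myprob}

\subsection{Uncertainty Quantification via Conformal Prediction}

One calibration set will serve for all times, so we use the calibration-conditional form of conformal prediction.

\begin{mylem}[cf.\ \cite{vovk}]\label{lem:cp}
Let $Z^{(1)}\le\dots\le Z^{(N)}$ be the order statistics of $N$ independent copies of $Z$, and let $Q:=\inf\{s:\Prob(Z\le s)\ge1-\alpha\}$. If $r\le N$ and $\Prob(\Bin(N,1-\alpha)\ge r)\le\eta_c$, then $\Prob(Z^{(r)}\ge Q)\ge1-\eta_c$.
\end{mylem}

Indeed, $Z^{(r)}<Q$ requires $r$ scores below $Q$, and each score is below $Q$ with probability at most $1-\alpha$. By Hoeffding's inequality, one may take $r=\lceil(1-\alpha+\gamma)N\rceil$ and $N\ge\log(1/\eta_c)/(2\gamma^2)$ for any $\gamma\in(0,\alpha]$.

\section{Safe Perception-Based Control with Majority Coverage}

We first obtain Assumption~\ref{ass} from data and merge recent estimates into one point. We then construct an input that is safe despite the accuracy lost in merging.

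\subsection{Conformal Prediction and Voting for Perception Maps}

The next statement is a calibration-conditional version of \cite[Proposition 1]{yang}.

\begin{mypro}\label{prop:cal}
Let $\{x_j\}\subset\mathcal X$ be a finite $\epsilon$-net of a compact set $\mathcal X\supseteq\cC$, and let $\hat q$ be $\cL_{\hat q}$-Lipschitz. Suppose that, given the past and the calibration data, $\delta_i$ has a law $\mathcal D_{x(t_i)}$ that depends only on the current state. Suppose also that measurements $y,y'$ at any $x,x'\in\mathcal X$ can be coupled so that $\|y-y'\|\le\cL_p\|x-x'\|$. At each $x_j$ draw $N$ independent scores $\|\hat q(y)-x_j\|$, and let $Z_j^{(r)}$ be the $r$th smallest, with $r$ as in Lemma~\ref{lem:cp}. Then, with probability at least $1-\eta_c$ over the calibration data, Assumption~\ref{ass} holds for every controller with
\[
E:=\max_jZ_j^{(r)}+(\cL_p\cL_{\hat q}+1)\epsilon .
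\]
\end{mypro}
\begin{proof}See Appendix.\end{proof}

The coupling exists if $p$ is $\cL_p$-Lipschitz in $x$ and $\mathcal D_x$ does not depend on $x$. It is implicit in \cite{yang}, where the same noise value is used at both states. From now on we use only Assumption~\ref{ass}, and probabilities are conditional on the calibration data.

For a finite nonempty set $W$ of sample indices and $\rho>0$, define the majority region
\[
S(W):=\big\{x\in\R^n:\ \|x-\hat x_j\|\le\rho\text{ for more than half of the }j\in W\big\}.
\]
This set is compact. If it is nonempty, let $z(W)$ be the center of its smallest enclosing ball. The following elementary estimate suffices for us, and we do not optimize its constant.

\begin{mylem}\label{lem:vote}
Every $x\in S(W)$ satisfies $\|x-z(W)\|\le\sqrt{3/2}\,\rho$.
\end{mylem}
\begin{proof}See Appendix.\end{proof}

\subsection{Sampled-Data Controller using Majority Regions}

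With $L_fh$ and $L_gh$ the Lie derivatives of $h$, write
\[
c(z,u):=L_fh(z)+L_gh(z)u+\beta(h(z)),\qquad \cN:=\{z:\dist(z,\cC)\le4\Delta/3\}.
\]

\begin{mydef}\label{def}
Let $L_fh$, $\beta\circ h$, and $L_gh$ have Lipschitz constants $\cL_{L_fh}$, $\cL_{\beta\circ h}$, and $\cL_1$ on $\cN$, and let $\cL_0:=\cL_{L_fh}+\cL_{\beta\circ h}>0$. We call $h$ an MR-CBF of radius $\Delta>0$ if
\begin{equation}\label{eq:mr}
\max_{u\in\cU}\big[c(z,u)-\Delta(\cL_0+\cL_1\|u\|)\big]\ge0\qquad\text{for all }z\in\cN .
\end{equation}
\end{mydef}

This is the inequality assumed in \cite[Theorem 1]{yang}, with the same parameters. There it is imposed at all estimates that the sensor can produce from states in $\cC$. That set contains $\cN$ if, for example, every error vector is possible. Otherwise, requiring \eqref{eq:mr} on $\cN$ is an additional hypothesis.

For $z\in\cN$, we define a feedback and a nonempty compact convex set of inputs by
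\begin{align}
k(z)&\in\operatorname*{argmax}_{u\in\cU}\ \frac{c(z,u)}{\sqrt{2\cL_0^2+\cL_1^2\|u\|^2}},\label{eq:k}\\
\mathcal K(z)&:=\operatorname{conv}\Big(\{k(z)\}\cup\big\{u\in\cU:c(z,u)\ge\tfrac43\Delta(\cL_0+\cL_1\|u\|)\big\}\Big).\label{eq:K}
\end{align}
The second set in \eqref{eq:K} is the usual MR-CBF constraint at radius $4\Delta/3$, and it may be empty. The point of the next lemma is that $k(z)$ is safe at this radius even then.

\begin{mylem}\label{lem:feedback}
Let $h$ be an MR-CBF of radius $\Delta$. If $x\in\cC$ and $\|x-z\|<4\Delta/3$, then $c(x,u)>0$ for every $u\in\mathcal K(z)$.
\end{mylem}
\begin{proof}See Appendix.\end{proof}

The gain comes from using \eqref{eq:mr} along the whole segment from $z$ to $x$, and not only at $z$. The coefficients of $c$ must keep their distance from the set of infeasible coefficients, so they have to travel around that set before $k(z)$ can become unsafe.

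We can now state the controller. Let $E<13\Delta/12$ and choose
\[
\rho:=13\Delta/12,\qquad 0<H\le(\rho-E)/\bar F .
\]
A \emph{schedule} consists of deterministic sampling times and nonempty windows $W_i\subseteq\{j\le i:t_j\ge t_{i+1}-H\}$. Given any causal nominal input $u_{nom}$, we apply
\begin{equation}\label{eq:control}
u(t):=\operatorname*{argmin}_{u\in\mathcal K(z(W_i))}\|u-u_{nom}(t_i)\|^2,\qquad t\in[t_i,t_{i+1}).
\end{equation}
If $S(W_i)$ is empty or $z(W_i)\notin\cN$, we apply a fixed element of $\cU$. All selections are taken to be measurable.

\begin{mythm}\label{thm:main}
Consider \eqref{eq:system}--\eqref{eq:sensor} with $x(0)\in\cC$. Let $h$ be an MR-CBF of radius $\Delta$, and let Assumption~\ref{ass} hold with $E<13\Delta/12$. For a schedule and $T\in(0,\infty]$, let $\mathcal W_T$ be the collection of distinct windows $W_i$ with $t_i<T$ and $t_{i+1}>d_0/\bar F$. Then the controller \eqref{eq:control} achieves
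\[
\Prob\big(x(t)\in\cC,\ \forall t\in[0,T)\big)\ge\prod_{W\in\mathcal W_T}\big(1-\pi_{|W|}\big).
\]
\end{mythm}
\begin{proof}See Appendix.\end{proof}

Two schedules are of particular interest. The second solves Problem~\ref{prob} for $T=\infty$ when $d_0\ge\Delta/24$.

\begin{mypro}\label{prop:horizon}
Let the hypotheses of Theorem~\ref{thm:main} hold.
\begin{enumerate}[(i)]
\item Let $t_i=i\tau$, and let $K\ge1$ be an integer with $K\tau\le(13\Delta/12-E)/\bar F$. There are windows such that, for every integer $M\ge K$,
\[
\Prob\big(x(t)\in\cC,\ \forall t\in[0,M\tau)\big)\ge(1-\alpha)(1-\pi_K)^{M-K}.
\]
The factor $1-\alpha$ can be omitted if $d_0\ge\bar FK\tau$.
\item Let $\alpha<1/2$, $E\le\Delta$, and $\eta\in(0,1)$. There is a schedule such that
\[
\Prob\big(x(t)\in\cC,\ \forall t\ge0\big)\ge
\begin{cases}1-\eta&\text{if }d_0\ge\Delta/24,\\(1-\alpha)(1-\eta)&\text{for every }x(0)\in\cC.\end{cases}
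\]
For every finite $T$, with $\Lambda:=\lceil24\bar FT/\Delta\rceil$, the number of measurements in $[0,T)$ is at most
\begin{equation}\label{eq:count}
\Lambda\left\lceil\frac{\log(\Lambda(\Lambda+1)/\eta)}{I(\alpha)}\right\rceil .
\end{equation}
\end{enumerate}
\end{mypro}
\begin{proof}See Appendix.\end{proof}

At the period $\tau=(\Delta-E)/\bar F$ of \cite{yang}, part (i) with $K=1$ recovers the bound $(1-\alpha)^M$. At that same period we may take $K=1+\lfloor\Delta/(12(\Delta-E))\rfloor$. Thus, for a fixed horizon and $\alpha<1/2$, the earlier bound tends to $0$ as $E\uparrow\Delta$, while ours tends to $1-\alpha$, and to $1$ if $d_0>\Delta/12$.

For a numerical comparison of the two formulas, take the values $\alpha=1/4$, $E=0.34$, $\Delta=0.35$, and $T=30$ from \cite{yang}, with $\bar F=\sqrt2$. The earlier bound is below $10^{-500}$. Part (i) with $K=121$ and the largest admissible $\tau$ exceeds $0.99$ for $d_0\ge0.04$, at about $31$ times the sampling rate.

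\begin{remark}[Computation]
After homogenization, \eqref{eq:k} is a convex program in $m+1$ variables. We give no algorithm for $z(W)$ that is polynomial in $n$. For $\alpha<4/11$, one can instead use a geometric median, i.e., a minimizer of $\sum_{j\in W}\|z-\hat x_j\|$. By \cite[Lemma 2.1(a)]{minsker}, if at most a fraction $\theta<1/2$ of the points are farther than $\rho$ from $x$, the median is within $\rho(1-\theta)/\sqrt{1-2\theta}$ of $x$. For $\theta=4/11$ this is less than $\sqrt{3/2}\,\rho$. The proof of Theorem~\ref{thm:main} then applies with $\Prob(\Bin(K,\alpha)>4K/11)$ in place of $\pi_K$.
\end{remark}

\section{Optimality Results}

In this section, a controller is any causal and possibly randomized rule. It may know the dynamics, the sensor, and the noise law. It may choose its sampling times adaptively, provided that they increase strictly and have no finite accumulation point.

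\textbf{Measurements and coverage:} A single system shows that Proposition~\ref{prop:horizon}(ii) is tight in three respects.

\begin{mythm}\label{thm:lower}
There is an absolute constant $c_0$ with the following property. For all $\Delta,\bar F>0$ and $\alpha\in(0,1/2]$, there is a system \eqref{eq:system}--\eqref{eq:sensor} with $n=4$, $m=1$, and an MR-CBF of radius $\Delta$. Its dynamics and sensor are globally Lipschitz in $x$, its noise is i.i.d., and Assumption~\ref{ass} holds with $E=\Delta/2$. There is also a set $X_0\subset\cC$ of states with $d_0=4\Delta$ such that the following holds for every controller and every finite $T$ with $L:=\lfloor\bar FT/(c_0\Delta)\rfloor\ge1$.
\begin{enumerate}[(i)]
\item Let $\alpha<1/2$ and $0<\eta\le1/2$. If the controller is safe on $[0,T)$ with probability at least $1-\eta$ from every state in $X_0$, then from some state in $X_0$ its expected number of measurements in $[0,T)$ is at least
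\[
\frac{L\log(L/(8\eta))}{8I(\alpha)}.
\]
\item If $\alpha=1/2$, then from some state in $X_0$ it is safe on $[0,T)$ with probability at most $2^{-L}$.
\item From some state in $\partial\cC$, it is safe on $[0,T)$ with probability at most $1-\alpha$.
\end{enumerate}
\end{mythm}
\begin{proof}See Appendix.\end{proof}

For $\eta\le\min\{\alpha,1/16\}$, we have $I(\alpha)\le\log(1/\eta)$ and $\log(L/(8\eta))\ge\frac14\log(L/\eta)$. In this range, part (i) and \eqref{eq:count} agree up to an absolute constant. Part (ii) shows that for $\alpha\ge1/2$ no general guarantee can avoid exponential decay in the horizon, however fast one samples.

\textbf{The role of the barrier condition:} The argument in \cite{yang} uses \eqref{eq:mr} only to obtain an input that is safe on a ball of radius $\Delta$. Call $h$ \emph{ball robust} if there is a Borel map $k_0:\R^n\to\cU$ such that $c(x,k_0(z))>0$ whenever $x\in\partial\cC$ and $\|x-z\|<\Delta$. Under this weaker property, no method of combining estimates reaches the threshold $1/2$ in general.

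\begin{mypro}\label{prop:ball}
Let $d:=\min\{n,m\}$.
\begin{enumerate}[(i)]
\item Let $h$ be ball robust, and let Assumption~\ref{ass} hold with $E<\Delta$ and $\alpha<1/(d+1)$. For every $\eta\in(0,1)$, some controller is safe for all time with probability at least $1-\eta$ from all states in $\cC$ with $d_0\ge(\Delta-E)/4$.
\item For every $n=m=d\ge2$, there are a system with a ball robust $h$ and history-dependent measurements satisfying Assumption~\ref{ass} with $E<\Delta$ and $\alpha=1/(d+1)$, on which every controller fails with probability at least $1/(d+1)$ from some state with $d_0>\Delta/2$.
\end{enumerate}
\end{mypro}
\begin{proof}See Appendix.\end{proof}

\section{Conclusion}

We showed that an MR-CBF on a neighborhood of the safe set needs to cover only a quantile of the perception error above the median. From initial states with a small margin, any level of safety can then be maintained for all time by a sampling rate that grows logarithmically. In the worst case, both the coverage threshold and the order of this rate are optimal. The guarantee relies on coverage conditional on the past, which a physical sensor may lose when it is sampled very fast. Treating persistent outliers, and finding the best constant in Lemma~\ref{lem:feedback}, are left open.

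\section{Appendix}

\emph{Proof of Proposition~\ref{prop:cal}:}
Let $Q_j$ be the $(1-\alpha)$-quantile of the score at $x_j$, and let $j^*$ maximize $Q_j$. This index is deterministic. By Lemma~\ref{lem:cp}, with probability at least $1-\eta_c$ we have $\max_jZ_j^{(r)}\ge Z_{j^*}^{(r)}\ge\max_jQ_j$. Fix calibration data with this property. For $x\in\mathcal X$, choose $x_j$ within $\epsilon$ of $x$ and couple the measurements $y$ at $x$ and $y'$ at $x_j$. Then
\[
\|\hat q(y)-x\|\le\|\hat q(y')-x_j\|+(\cL_p\cL_{\hat q}+1)\epsilon ,
\]
and the right side is at most $E$ with probability at least $1-\alpha$. This holds for all $x\in\mathcal X$, so it applies to $x(t_i)\in\cC$ conditionally on $\mathcal F_i$. \qed

\medskip
\emph{Proof of Lemma~\ref{lem:vote}:}
Two majorities share an index, so $S:=S(W)$ has diameter at most $2\rho$. Translate so that $z(W)=0$, and let $r$ be the radius of the smallest enclosing ball. The center of this ball is a convex combination of points of $S$ on its boundary. Hence there is a finitely supported random point $X\in S$ with $\|X\|=r$ and $\mathbb EX=0$. By averaging over $W$, there is $j\in W$ such that $G:=\{\|X-\hat x_j\|\le\rho\}$ has probability $w>1/2$. With $\mu:=\mathbb E[X\mid G]$,
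\[
r^2-\|\mu\|^2=\mathbb E[\|X-\mu\|^2\mid G]\le\mathbb E[\|X-\hat x_j\|^2\mid G]\le\rho^2 .
\]
If $w=1$, then $\mu=0$ and $r\le\rho$. Otherwise $\mathbb E[X\mid G^c]=-\frac{w}{1-w}\mu$. Let $X'$ and $X''$ be independent, with the laws of $X$ given $G$ and given $G^c$. Then
\[
4\rho^2\ge\mathbb E\|X'-X''\|^2=2r^2+\frac{2w}{1-w}\|\mu\|^2\ge2r^2+2\|\mu\|^2\ge4r^2-2\rho^2 .
\]
Thus $r^2\le3\rho^2/2$. \qed

\medskip
The proof of Lemma~\ref{lem:feedback} rests on the following inequality for paths.

\begin{mylem}\label{lem:path}
Let $R:=4/3$. Let $s\mapsto A_s\in\R$ and $s\mapsto B_s\in\R^m$ be $1$-Lipschitz on $[0,R]$, with $\max\{A_s,\|B_s\|\}\ge1$ for all $s$. Then $Q:=A_0A_R+2\langle B_0,B_R\rangle>0$.
\end{mylem}
\begin{proof}
Reversing the path if necessary, we assume $A_0\ge A_R$.

\emph{Case 1: $A_R\ge1$.} Since $\langle B_0,B_R\rangle\ge-\|B_0-B_R\|^2/4\ge-4/9$, we have $Q\ge1/9$.

In the remaining cases, let $\lambda:=\min\{1-A_R,R\}>0$ and $V:=B_{R-\lambda}$. For $s>R-\lambda$ we have $A_s<A_R+\lambda\le1$. By continuity, $\|B_s\|\ge1$ on $[R-\lambda,R]$. Moreover, $\|V-B_R\|\le\lambda$ and
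\begin{equation}\label{eq:split}
\langle B_0,B_R\rangle\ge\langle V,B_R\rangle-(R-\lambda)y,\qquad y:=\|B_R\|\ge1 .
\end{equation}

\emph{Case 2: $0\le A_R\le A_0<1$.} Both $B_0$ and $B_R$ have norm at least $1$, so $Q\ge2\langle B_0,B_R\rangle\ge2-R^2>0$.

\emph{Case 3: $0\le A_R<1\le A_0$.} Here $\lambda=1-A_R\le1$ and $A_0A_R\ge1-\lambda$. Also $2\langle V,B_R\rangle\ge1+y^2-\lambda^2$. By \eqref{eq:split},
\[
Q\ge2-\lambda-\lambda^2+(y^2-2Ry)+2\lambda y\ge2-R^2+\lambda(1-\lambda)>0 .
\]

\emph{Case 4: $A_R<0$.} Here $1<\lambda\le R<\pi/2$. Radial projection onto the unit sphere is $1$-Lipschitz outside the open unit ball. It maps the path from $V$ to $B_R$ to a spherical curve of length at most $\lambda$, so the angle between $V$ and $B_R$ is at most $\lambda$. Since $\cos\lambda+\lambda$ is nondecreasing and $\cos1>1/2$, we have $\cos\lambda+\lambda-R>1/6$. Hence \eqref{eq:split} gives
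\[
\langle B_0,B_R\rangle\ge y(\cos\lambda+\lambda-R)\ge\cos\lambda+\lambda-R>1/6 .
\]
From $A_0\le A_R+R$ and $A_R<0$ we get $A_0A_R\ge A_R(A_R+R)$. If $\lambda<R$, then $A_R>-1/3$, so $A_0A_R\ge-1/3$ and $Q>0$. If $\lambda=R$, then $A_0A_R\ge-R^2/4$ and $Q\ge2\cos(4/3)-4/9$. This is positive because $\cos(4/3)>0.23>2/9$.
\end{proof}

\emph{Proof of Lemma~\ref{lem:feedback}:}
The segment from $z$ to $x$ lies in $\cN$. If $u$ belongs to the second set in \eqref{eq:K}, then
\[
c(x,u)\ge c(z,u)-\|x-z\|(\cL_0+\cL_1\|u\|)>0 .
\]
Since $c(x,\cdot)$ is affine, it remains to treat $u^*:=k(z)$. If $\cL_1=0$, then $L_gh$ is constant on $\cN$. In that case $u^*$ also maximizes $c(x,\cdot)$, and $c(x,u^*)\ge\Delta\cL_0>0$ by \eqref{eq:mr}.

Now let $\cL_1>0$. Write $c(\xi,u)=a(\xi)+\langle b(\xi),u\rangle$, where $a$ is $\cL_0$-Lipschitz and $b$ is $\cL_1$-Lipschitz on $\cN$. Define
\[
\gamma:=\frac{c(z,u^*)}{2\cL_0^2+\cL_1^2\|u^*\|^2},\qquad a^*:=a(z)-2\gamma\cL_0^2,\qquad b^*:=b(z)-\gamma\cL_1^2u^* .
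\]
By \eqref{eq:mr} the maximum in \eqref{eq:k} is positive, so $\gamma>0$. The gradient at $u^*$ of the objective in \eqref{eq:k} is a positive multiple of $b^*$. As $\cU$ is convex, $\langle b^*,u-u^*\rangle\le0$ for all $u\in\cU$. Together with the definition of $\gamma$, this yields
\begin{equation}\label{eq:dual}
a^*+\langle b^*,u\rangle\le a^*+\langle b^*,u^*\rangle=0\qquad\text{for all }u\in\cU .
\end{equation}
Set $A(\xi):=(a(\xi)-a^*)/(\Delta\cL_0)$ and $B(\xi):=(b(\xi)-b^*)/(\Delta\cL_1)$. For $\xi\in\cN$, let $u$ attain the maximum in \eqref{eq:mr} at $\xi$. By \eqref{eq:dual},
\[
\cL_0+\cL_1\|u\|\le\frac{c(\xi,u)}{\Delta}\le\cL_0A(\xi)+\cL_1\langle B(\xi),u\rangle\le(\cL_0+\cL_1\|u\|)\max\{A(\xi),\|B(\xi)\|\}.
\]
Hence $\max\{A,\|B\|\}\ge1$ on $\cN$. The path $\xi_s:=z+\frac34s(x-z)$, $s\in[0,4/3]$, has speed at most $\Delta$. Thus $A(\xi_s)$ and $B(\xi_s)$ satisfy the hypotheses of Lemma~\ref{lem:path}. Finally, $A(z)=2\gamma\cL_0/\Delta$ and $B(z)=\gamma\cL_1u^*/\Delta$, so the equality in \eqref{eq:dual} gives
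\[
c(x,u^*)=\Delta\big(\cL_0A(x)+\cL_1\langle B(x),u^*\rangle\big)=\frac{\Delta^2}{2\gamma}\big(A(z)A(x)+2\langle B(z),B(x)\rangle\big).
\]
This is positive by Lemma~\ref{lem:path}. \qed

\medskip
\emph{Proof of Theorem~\ref{thm:main}:}
We first show that the trajectory is safe on $[0,T)$ if fewer than half of the measurements in each $W\in\mathcal W_T$ are outliers. Suppose to the contrary that $t^*:=\inf\{t:x(t)\notin\cC\}<T$, and let $t^*\in[t_i,t_{i+1})$. Then $x(t)\in\cC$ on $[0,t^*]$ and $x^*:=x(t^*)\in\partial\cC$. In particular, $h(x^*)=0$ and $t^*\ge d_0/\bar F$, so $W_i\in\mathcal W_T$. Every $j\in W_i$ that is not an outlier satisfies
\[
\|\hat x_j-x^*\|\le E+\bar F(t^*-t_j)\le E+\bar FH\le\rho .
\]
Hence $x^*\in S(W_i)$, and Lemma~\ref{lem:vote} gives
\[
\|x^*-z(W_i)\|\le\sqrt{\tfrac32}\cdot\tfrac{13}{12}\Delta<\tfrac43\Delta .
\]
So $z(W_i)\in\cN$, and \eqref{eq:control} is in force. The right derivative of $h(x(t))$ at $t^*$ equals $c(x^*,u(t_i))$, which is positive by Lemma~\ref{lem:feedback}. Therefore $h(x(t))>0$ on an interval immediately after $t^*$, which contradicts the definition of $t^*$.

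It remains to bound the probability of the majority event. Let $O_i$ indicate that measurement $i$ is an outlier, and let $p_i:=\Prob(O_i=1\mid\mathcal F_i)\le\alpha$. Take independent uniform variables $V_i$ on $[0,1]$, independent of the closed loop, and set
\[
\tilde O_i:=\max\big\{O_i,\ \mathbf 1[V_i\le(\alpha-p_i)/(1-p_i)]\big\}.
\]
Given $\mathcal F_i$ and $V_0,\dots,V_{i-1}$, the probability that $\tilde O_i=1$ is exactly $\alpha$. Hence the $\tilde O_i$ are i.i.d.\ Bernoulli variables that dominate the $O_i$. The event $\{\sum_{j\in W}\tilde O_j<|W|/2\}$ is decreasing and has probability $1-\pi_{|W|}$. By Harris's inequality \cite{harris}, a finite intersection of decreasing events in independent variables has probability at least the product of their probabilities. This proves the claim for finite $T$. The case $T=\infty$ follows by continuity of probability. \qed

\medskip
\emph{Proof of Proposition~\ref{prop:horizon}:}
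(i) Take $H=K\tau$, with $W_i=\{0\}$ for $i<K$ and $W_i=\{i-K+1,\dots,i\}$ for $i\ge K$. In Theorem~\ref{thm:main}, the window $\{0\}$ costs at most one factor $1-\alpha$, and it is absent if $d_0\ge\bar FK\tau$. There are at most $M-K$ other windows, each of size $K$.

(ii) Take $H=\Delta/(12\bar F)$. For $\ell\ge1$, place
\[
K_\ell:=\big\lceil\log(\ell(\ell+1)/\eta)/I(\alpha)\big\rceil
\]
equally spaced sampling times in the block $[(\ell-1)H/2,\ell H/2)$, starting at its left endpoint. During block $1$ use the window $\{0\}$. During block $\ell+1$ use all samples of block $\ell$. This is a schedule, and
\[
\prod_{\ell\ge1}(1-\pi_{K_\ell})\ge1-\sum_{\ell\ge1}\frac{\eta}{\ell(\ell+1)}=1-\eta .
\]
The intervals in block $1$ cost at most one further factor $1-\alpha$. They cost nothing if $d_0\ge\bar FH/2=\Delta/24$. Finally, $[0,T)$ meets $\Lambda$ blocks and $K_\ell$ is nondecreasing, which gives \eqref{eq:count}. \qed

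\medskip
\emph{Proof of Theorem~\ref{thm:lower}:}
We construct a system with $\Delta=1$ and an absolute speed bound $c_0$. The general case follows by multiplying lengths by $\Delta$ and times by $c_0\Delta/\bar F$, and dividing $\beta$ by the latter factor. The system moves along a corridor. Once per unit time it is pushed toward one of the two walls, and the directions of the pushes are encoded in its initial state.

\emph{Step 1: Dynamics.} Fix a smooth $1$-periodic $\varphi:\R\to[0,1]$ with $\varphi(1/2)=1$ that vanishes on $[0,1]\setminus[3/8,5/8]$. Let $\Phi:=\int_0^1\varphi$, let $\sat$ be the projection onto $[-1,1]$, and let $\sigma(x):=\sat(4(x_2+x_3)/\Phi)$. Consider
\begin{align*}
\dot x_1&=5\sigma(x)\varphi'(x_4)+u,&\dot x_2&=4\sat(x_2)-\sigma(x)\varphi(x_4),\\
\dot x_3&=-4\sat(x_3)+\sigma(x)\varphi(x_4),&\dot x_4&=1 .
\end{align*}
The drift is bounded and globally Lipschitz. Given signs $s_0,s_1,\ldots\in\{\pm1\}$, let $\psi(t):=s_{\lfloor t\rfloor}\varphi(t)$ and
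\begin{align*}
x_1(t)&=5\psi(t)+\int_0^tu(r)\,dr,&x_2(t)&=\int_t^\infty e^{-4(r-t)}\psi(r)\,dr,\\
x_3(t)&=\int_0^te^{-4(t-r)}\psi(r)\,dr,&x_4(t)&=t .
\end{align*}
Then $|x_2|,|x_3|\le1/4$. For $t\in[\ell+3/8,\ell+5/8]$,
\[
s_\ell\big(x_2(t)+x_3(t)\big)\ge\Phi\Big(e^{-1}-2\sum_{k\ge1}e^{-4(k-1/4)}\Big)>\Phi/4 ,
\]
so $\sigma(x(t))=s_\ell$. At all other times $\varphi=\varphi'=0$. Hence these formulas solve the system. Let $X_0$ be the set of their initial states.

\emph{Step 2: Barrier.} Let $h(x):=5-\sqrt{9+x_1^2}$, so that $\cC=\{|x_1|\le4\}$ and $d_0=4$ on $X_0$. The function $h$ is $1$-Lipschitz, and $L_gh=-x_1/\sqrt{9+x_1^2}$ has Lipschitz constant $\cL_1=1/3$. Let $\Gamma>0$ bound both $|L_fh|$ and the Lipschitz constant of $L_fh$ on $\R^4$. Choose $\beta(r):=6\Gamma r$ and $\cU:=[-340\Gamma,340\Gamma]$. Then $\cL_0=7\Gamma$, and $\|F\|$ has an absolute bound $c_0$.

If $|x_1|\le2$, then $h>4/3$ and $c(x,0)\ge-\Gamma+8\Gamma=\cL_0$. If $2\le|x_1|\le14$, then $|L_gh|>8/15$ and $h>-10$. The input $u=-340\Gamma\operatorname{sign}(x_1)$ then gives
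\[
c(x,u)-\cL_1|u|\ge-61\Gamma+340\Gamma/5=\cL_0 .
\]
Thus \eqref{eq:mr} holds on $\{|x_1|\le14\}\supset\cN$.

\emph{Step 3: Sensor.} Let the $\delta_i$ be i.i.d.\ Bernoulli$(\alpha)$, let $\hat q$ be the identity, and let
\[
p(x,\delta):=\big(x_1-10\delta\sigma(x)\varphi(x_4),\ x_2-\tfrac14\sat(4x_2),\ x_3-\tfrac14\sat(4x_3),\ x_4\big).
\]
For $\delta=0$ the error is at most $\sqrt2/4<1/2$, so Assumption~\ref{ass} holds. All estimates of states in $\cC$ lie in the region where \eqref{eq:mr} was verified, so $h$ is also an MR-CBF in the sense of \cite{yang}.

From $X_0$, a measurement at time $t\in[\ell,\ell+1)$ equals $(\int_0^tu+5\varphi(t)s_\ell(1-2\delta),0,0,t)$. It can be computed from the past inputs and the noisy sign $s_\ell(1-2\delta)$, so we may assume that the controller observes this sign. Define the guess $\hat s_\ell:=-\operatorname{sign}\int_0^{\ell+1/2}u$, with $\operatorname{sign}0:=1$. Safety at time $\ell+1/2$ means $|5s_\ell+\int_0^{\ell+1/2}u|\le4$, which forces $\hat s_\ell=s_\ell$.

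\emph{Step 4: Testing.} Draw the signs independently and uniformly. Let $G_\ell$ be the event that $\hat s_k=s_k$ for all $k<\ell$, and let $e_\ell:=\Prob(\hat s_\ell\ne s_\ell\mid G_\ell)$. Safety on $[0,T)$ implies $G_L$. If $\alpha=1/2$, the observations are independent of the signs, so $\Prob(G_L)=2^{-L}$. This proves (ii).

Under the hypothesis of (i), $\prod_{\ell<L}(1-e_\ell)=\Prob(G_L)\ge1-\eta$. Hence $\sum_{\ell<L}e_\ell\le-\log(1-\eta)\le2\eta$. Fix $\ell<L$. Let $P^\pm$ be the law of the controller's random seed and its observations before time $\ell+1$, given $G_\ell$ and $s_\ell=\pm1$. Let $n_\ell^\pm$ be the expected number of measurements in $[\ell,\ell+1)$ under $P^\pm$.

The sign $s_\ell$ is independent of the seed, the earlier signs, and the observations before time $\ell$, which together determine $G_\ell$. Each observation in $[\ell,\ell+1)$ has relative entropy $J:=(1-2\alpha)\log\frac{1-\alpha}{\alpha}$ in either direction. The chain rule therefore gives $\mathrm{KL}(P^\pm\|P^\mp)=Jn_\ell^\pm$. The Bretagnolle--Huber inequality \cite[Theorem 14.2]{ls} states that $P(G)+P'(G^c)\ge\frac12e^{-\mathrm{KL}(P\|P')}$ for every event $G$. It yields $2e_\ell\ge\frac12e^{-Jn_\ell^\pm}$ for both signs. Since $\Prob(G_\ell)\ge1/2$, the expected number of measurements in $[0,T)$ is at least
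\[
\frac12\sum_{\ell<L}\frac{n_\ell^++n_\ell^-}{2}\ge\frac1{2J}\sum_{\ell<L}\log\frac1{4e_\ell}\ge\frac{L}{2J}\log\frac{L}{8\eta},
\]
where the last step is Jensen's inequality. With $v:=1-2\alpha$,
\[
J=2\sum_{k\ge1}\frac{v^{2k}}{2k-1}\le2\sum_{k\ge1}\frac{v^{2k}}{k}=4I(\alpha).
\]
The claim in (i) is trivial if $L\le8\eta$. Otherwise it holds on average over $X_0$, and hence for some initial state.

\emph{Step 5: Boundary states.} Let $t'$ be the last time before $1/2$ at which $5\varphi(t')=4$. Fix $s_1,s_2,\dots$, draw $s_0$ uniformly, and start from the state that the trajectory with $u=0$ reaches at time $t'$. This state lies in $\partial\cC$. Since $5\varphi>4$ on $(t',1/2]$, safety requires $s_0\int_0^tu<0$ for all small $t>0$. Before its second measurement, the controller has seen only one noisy copy of $s_0$. Any guess based on this copy is wrong with probability at least $\alpha$, which proves (iii). \qed

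\medskip
\emph{Proof of Proposition~\ref{prop:ball}:}
(i) By the centerpoint theorem \cite[Theorem 1.4.2]{matousek}, any $K$ points in $\R^d$ admit a point such that every closed halfspace containing it contains at least $K/(d+1)$ of them. By separation, this centerpoint lies in the convex hull of every subfamily with more than $dK/(d+1)$ members.

Use the blocks from the proof of Proposition~\ref{prop:horizon}(ii) with $H=(\Delta-E)/(2\bar F)$. If $d=n$, apply $k_0$ at a centerpoint of the estimates in the window. Otherwise $d=m$, and we apply a centerpoint of the inputs $k_0(\hat x_j)$, which lies in $\cU$. Since $d_0\ge\bar FH/2$, no exit occurs in block $1$.

Suppose that a first exit occurs at $x^*$ while the current window has size $K$ and fewer than $K/(d+1)$ outliers. All other estimates in the window lie in the open ball of radius $\Delta$ about $x^*$, and their inputs lie in $\{u:c(x^*,u)>0\}$. Both sets are convex, so the applied input satisfies $c(x^*,u)>0$. This contradicts the exit, as in the proof of Theorem~\ref{thm:main}. By the domination in that proof and Hoeffding's inequality, a window of size $K$ has at least $K/(d+1)$ outliers with probability at most $\exp(-2K(\frac1{d+1}-\alpha)^2)$. Choose $K_\ell$ to make this at most $\eta/(\ell(\ell+1))$, and sum over $\ell$.

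(ii) Let $h(x):=1-\|x\|^2$ and $\dot x=\Pi(x)+u$, where $\Pi$ is the projection onto the unit ball $\cC\subset\R^d$. Choose $r>1$ with $E:=r\sqrt{1-d^{-2}}<1$, and choose $\Delta\in(E,1)$. Let $\cU$ be the ball of radius $\bar u:=3/(1-\Delta)$. Set $k_0(z):=-\bar uz/\|z\|$ and $k_0(0):=0$. If $\|x\|=1$ and $\|x-z\|<\Delta$, then $\langle x,z\rangle/\|z\|>(1-\Delta)/2$, so $c(x,k_0(z))>-2+3>0$. Thus $h$ is ball robust.

Let $v_0,\dots,v_d$ be the unit vertices of a regular simplex centered at the origin, and let
\[
\xi_k(t):=\tfrac12e^tv_k+\int_0^te^{t-s}u(s)\,ds .
\]
The trajectory from $v_k/2$, where $d_0=1/2>\Delta/2$, equals $\xi_k$ for as long as it stays in $\cC$. Up to time $T_1:=\log(2r)$, let each measurement be the centroid of $d$ of the points $\xi_k(t)$, with the omitted index drawn uniformly and independently. After $T_1$, let the measurements be exact. The centroid is at distance $\frac12e^t\sqrt{1-d^{-2}}\le E$ from each included point, so Assumption~\ref{ass} holds with $\alpha=1/(d+1)$.

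The law of the input on $[0,T_1]$ does not depend on which of the $d+1$ initial states is the true one. For every input, the average of $\|\xi_k(T_1)\|^2$ over $k$ is at least $r^2>1$, so some $\xi_k(T_1)$ lies outside $\cC$. The $d+1$ failure probabilities therefore sum to at least one. \qed

\end{document}
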